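# A Runge Phenomenon in Neural Network-based High-index Saddle Dynamics: Sharp Error Exponents and Spurious Saddle Points for Wide Shallow Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network-based high-index saddle dynamics (NN-HiSD) method searches for saddle points on a trained surrogate of the energy. Its convergence theory requires accuracy up to third derivatives, which was expected to follow from enough data, neurons and training. We test this expectation for sufficiently wide tanh networks with one hidden layer, uniformly initialized hidden parameters and zero initial output weights. They are trained by gradient flow on exact energy values on a tensor grid with order $m$ nodes per side. For analytic energies, the required accuracy holds in the interior for training times between a power of $m$ and $e^{cm}$. Longer training can destroy it. We consider a family of analytic energies with complex singularities in one coordinate, and grids refined by a fixed factor in the other coordinates. Near the corresponding axis, we find the exact exponential rate of the error at every exponential training time. For each dimension $d\ge2$ and index $1\le k\le d-1$, the family contains a nearly quadratic energy with a single critical point, every neighborhood of which contains at least order $m$ nondegenerate index-$k$ saddle points of the fully trained surrogate. On square grids, the force error also diverges exponentially for the two-dimensional toy energy of Liu, Zhang and Zhao.

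## 1. Introduction

Saddle points organize the transitions between the stable states of an energy. High-index saddle dynamics (HiSD) computes saddle points of a prescribed index [18], and repeated searches assemble them into a solution landscape [17]. The discrete method converges locally near every nondegenerate saddle point [8].

For energies known only through data, Liu, Zhang and Zhao [7] proposed running HiSD on a trained tanh network. They assume that the gradient, the Hessian and the Hessian's Lipschitz constant of the surrogate error are at most $\varepsilon$ near a saddle point $x^*$. For small $\varepsilon$, they prove that NN-HiSD converges from a fixed ball to a point within $O(\varepsilon)$ of $x^*$ [7, Theorems 3.7 and 3.8]. Their Remark 3.4 argues from universal approximation [5] that a large dataset, a large network and thorough training secure this assumption.

However, universal approximation says that a good network exists, not that training selects it. Polynomial interpolants of an analytic function on equispaced nodes can diverge, as Runge observed [14], and so can least-squares polynomials [2]. Platte and Driscoll [10] and Platte [9] used potential theory to analyze this effect for univariate radial basis interpolation. These are the closest results to ours. A general trade-off between accuracy and stability on equispaced nodes is proved in [11], and overparametrized polynomial interpolation is studied in [16]. We know of no earlier determination of the Runge exponent of a trained tanh network, or of the saddle points that the divergence creates.

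In this paper, we show how far the assumption of [7] can be justified by training. We use the wide one-hidden-layer model of Section 2, with exact data on a tensor grid having $m$ nodes in the first coordinate. Let $T$ be the training time.

- For every analytic energy, the assumption holds at interior points with $\varepsilon\to0$ if $m^C\le T\le e^{cm}$ (Theorem 3.6).
- Let $E=P_0(x)+P_1(x_2,\dots,x_d)V(x_1)$, with polynomials $P_0$ and $P_1\not\equiv0$, and with $V'$ rational as in Assumption 3.2. Let the grid be finer by a sufficiently large fixed factor in $x_2,\dots,x_d$. At time $T=e^{2\tau m}$, the best $\varepsilon$ near $(t,0,\dots,0)$ has the exact exponential rate $\gamma_\tau-U_\tau(t)$. Here $U_\tau$ is a Green potential determined by the initialization, the training box and $\tau$, and $\gamma_\tau$ is its largest value at a singularity of $V$ (Theorem 3.10).
- For a symmetric subfamily, all but $o(m)$ of the nodes in an interior interval where this rate is positive produce a nondegenerate saddle point of the surrogate (Theorem 3.11). These points can accumulate at the only true critical point (Corollary 4.1).
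- Divergence also occurs for the 2D toy energy of [7], on its original box, with square grids and PyTorch's default ranges for the hidden parameters (Theorem 4.2).

The main step identifies, up to polynomial factors, the cost of representing holomorphic functions by tanh neurons with bounded parameters. We combine it with interpolation by Blaschke products [15] and with the constrained equilibrium problem of Rakhmanov [12] and Dragnev and Saff [4]. The use of that problem to follow an iterative method in time appears in [1]. The passage to finite width is the standard lazy-training argument [3, 6].

The conditional theorems of [7] are unaffected by our results. We also make no claim about their experiments, which use deeper networks, Adam and mostly scattered data.

Section 2 describes the method and the training model. Section 3 contains the analysis, Section 4 gives the examples, and Section 5 concludes.

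## 2. Neural Network-based High-index Saddle Dynamics Method

The discrete index-$k$ saddle dynamics is
$$
x^{(l+1)}=x^{(l)}-\beta\Big(\mathrm{Id}-2\sum_{i=1}^k v_iv_i^\top\Big)\nabla E(x^{(l)}),\tag{2.1}
$$
where $v_1,\dots,v_k$ are orthonormal eigenvectors for the $k$ smallest eigenvalues of $\nabla^2E(x^{(l)})$. NN-HiSD replaces $E$ by a surrogate $f$.

Let $\varepsilon(f;x^*,\delta)$ be the least $\varepsilon$ such that, on the ball of radius $\delta$ about $x^*$,
$$
\|\nabla(f-E)\|_2\le\varepsilon,\qquad \|\nabla^2(f-E)\|_2\le\varepsilon,\qquad \operatorname{Lip}\nabla^2(f-E)\le\varepsilon .
$$
This is the quantity assumed small in [7, Assumption 3.3].

**Data.** Let $d\ge2$, write $x=(x_1,x')$, and let $\Omega=I\times (I')^{d-1}$. Here $I,I'$ are compact intervals of positive length, and $0$ is interior to $I'$. Fix an integer $\kappa\ge1$. The grid $X$ is the product of $m$ equispaced nodes $t_1<\dots<t_m$ in $I$ and $\kappa m$ equispaced nodes in each copy of $I'$, endpoints included. Put $n=|X|$ and
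$$
\|f\|_X=\max_{x\in X}|f(x)|,\qquad \mathcal L(f)=\frac1{2n}\sum_{x\in X}(f(x)-E(x))^2 .
$$

**Network.** For $\theta=(w,b)$ let $\phi_x(\theta)=\tanh(w\cdot x+b)$, and set
$$
E_{NN}(x)=N^{-1/2}\sum_{j=1}^Na_j\phi_x(\theta_j).\tag{2.2}
$$
Initially $a_j=0$, and the $\theta_j$ are independent with the uniform law $\rho$ on $\Theta=[-W,W]^d\times[-B,B]$, where $W,B>0$. PyTorch's default for such a hidden layer is $W=B=d^{-1/2}$. All parameters follow the gradient flow of $\mathcal L(E_{NN})$.

Let $\mathcal H$ be the Hilbert space of functions $f(x)=\int a\phi_x\,d\rho$, where $\|f\|$ is the least possible $\|a\|_{L^2(\rho)}$. Its reproducing kernel is $K(x,y)=\int\phi_x\phi_y\,d\rho$. As $N\to\infty$, the network at time $T$ tends to the solution $s_{m,T}$ of
$$
\partial_Ts=-\frac1n\sum_{x\in X}(s(x)-E(x))K(\cdot,x),\qquad s|_{T=0}=0.\tag{2.3}
$$
The fully trained surrogate is $s_{m,\infty}=\lim_{T\to\infty}s_{m,T}$. We analyze (2.3) and return to finite $N$ in Corollary 3.12.

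Equation (2.3) is the gradient flow in $\mathcal H$ of the convex functional $\mathcal L$. For $f\in\mathcal H$ we have $\partial_T\frac12\|s-f\|^2\le\mathcal L(f)-\mathcal L(s)$, and $\mathcal L(s)$ is nonincreasing. Integration gives
$$
\|s_{m,T}\|\le2\|f\|+\sqrt T\,\|f-E\|_X,\qquad 
\|s_{m,T}-E\|_X\le\sqrt n\,\big(T^{-1/2}\|f\|+\|f-E\|_X\big).\tag{2.4}
$$

**The domain of the network.** Let $\mathcal D\subset\mathbb C^d$ be the open set of those $z$ for which $w\cdot z+b$ is not a pole of $\tanh$ for any $(w,b)\in\Theta$. Every $f\in\mathcal H$ extends holomorphically to $\mathcal D$, and
$$
\sup_S|f|\le C_S\|f\|\qquad\text{for compact }S\subset\mathcal D.\tag{2.5}
$$
The poles of $\tanh$ are the odd multiples of $i\pi/2$. Hence $\mathcal D$ contains $\mathbb R^d$ and $D\times\{0\}$, where
$$
D=\Big\{p+iy:\ |y|<\frac\pi2\max\Big(\frac1W,\frac{|p|}B\Big)\Big\}.
$$
Let $\psi$ map $D$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)>0$. For real $t$, the Blaschke factor and the Green function of $D$ are
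$$
\beta_t(z)=\frac{\psi(z)-\psi(t)}{1-\psi(t)\psi(z)},\qquad G(z,t)=-\log|\beta_t(z)|.
$$
We refer to [13] for the standard potential theory used below.

**The potential at time $e^{2\tau m}$.** Let $\nu$ be the uniform probability measure on $I$, and put $\sigma_\infty=\nu$. For $0<\tau<\infty$, let $\sigma_\tau$ minimize
$$
\iint G\,d\sigma\,d\sigma-2\tau\,\sigma(I)\qquad\text{over measures }0\le\sigma\le\nu .
$$
The minimizer exists by compactness and is unique because the Green kernel is positive definite. Define
$$
U_\tau(z)=\int G(z,t)\,d\sigma_\tau(t),\qquad \bar\tau=\max U_\infty,\qquad \hat\tau=\min(\tau,\bar\tau).
$$
Extended by zero outside $D$, the potential $U_\tau$ is continuous on $\mathbb C$ and vanishes at infinity.

The first-order conditions are $U_\tau\le\tau$ on $\operatorname{supp}\sigma_\tau$ and $U_\tau\ge\tau$ on $\operatorname{supp}(\nu-\sigma_\tau)$. With the maximum principle they give
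$$
0<U_\tau\le\hat\tau\ \text{ in }D,\qquad U_\tau=\tau\ \text{ on }\operatorname{supp}(\nu-\sigma_\tau).\tag{2.6}
$$
They also show that $\sigma_\tau=\nu$ when $\tau\ge\bar\tau$.

## 3. Convergence and Divergence Analysis of the NN-HiSD Method

The sharp results rest on two assumptions. They are in force from the construction preceding Lemma 3.7 onward.

**Assumption 3.1.** The training times $T_m\in(0,\infty]$ satisfy $(\log T_m)/(2m)\to\tau\in(0,\infty]$. We write $s_m=s_{m,T_m}$ and $U=U_\tau$.

**Assumption 3.2.** The function $V:\mathbb R\to\mathbb R$ has a rational derivative with no pole on $\mathbb R\cup\partial D$. The set $Z$ of its poles in $D$ is nonempty. We write
$$
\gamma=\gamma_\tau=\max_{\zeta\in Z}U_\tau(\zeta)\in(0,\hat\tau].
$$

A typical example is $V(t)=\arctan((t-p)/y)$ with $y>0$ and $p+iy\in D$.

Throughout, $A_m\preceq e^{ma}$ means $\limsup_m m^{-1}\log|A_m|\le a$. Constants $c,C>0$ do not depend on $m$ or $T$.

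We first identify functions that the network represents cheaply. Let $\|f\|_{(r)}$ be the infimum of the norms of complex linear functionals $\Lambda$ on $C^r(\Theta)$ such that $f(x)=\Lambda(\phi_x)$ on $\Omega$. We use the identities
$$
\partial_w^\alpha\partial_b^{\,j-|\alpha|}\phi_x(\theta)=x^\alpha\tanh^{(j)}(w\cdot x+b)\qquad(|\alpha|\le j),\tag{3.1}
$$
$$
\tanh^{(j)}(u)=(-1)^jj!\sum_{l\in\mathbb Z\text{ odd}}(u-i\pi l/2)^{-j-1}\qquad(j\ge1).\tag{3.2}
$$
For odd $j$, (3.2) gives $|\tanh^{(j)}(0)|\ge j!(2/\pi)^{j+1}$. By (3.1) at $\theta=0$, each polynomial therefore has finite $\|\cdot\|_{(r)}$ for some $r$.

Let $\mathcal A$ consist of the functions holomorphic in $D$ and continuous on $\overline D$, except that logarithmic growth is allowed at infinity and at finitely many boundary points. Put
$$
\|F\|_*=|F(0)|+\int_{\partial D}|F(\zeta)|\,|\zeta|^{-2}\,|d\zeta| .
$$
For $F\in\mathcal A$, Cauchy's formula reads
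$$
F(z)=F(0)+\frac z{2\pi i}\int_{\partial D}\frac{F(\zeta)\,d\zeta}{\zeta(\zeta-z)}.\tag{3.3}
$$
In particular, $\|F\|_*$ controls $F$ on compact subsets of $D$.

**Lemma 3.3.** *For every polynomial $P$ there are $r,C$ such that $\|P(x)F(x_1)\|_{(r)}\le C\|F\|_*$ for all $F\in\mathcal A$.*

**Proof.** Let $\zeta=p+iy\notin D$ with $y>0$, and put $w=\pi/(2y)$. The definition of $D$ gives $w\le W$ and $|wp|\le B$. For real $t$ and $j\ge1$, (3.2) becomes
$$
w^{j+1}\tanh^{(j)}(w(t-p))=2(-1)^jj!\sum_{l\ge1\text{ odd}}\operatorname{Re}\,(t-p-ily)^{-j-1}.
$$
We invert this relation with the Möbius function $\mu$. The double series involved converges absolutely, so
$$
2(-1)^jj!\operatorname{Re}\,(t-\zeta)^{-j-1}=\sum_{l\ge1\text{ odd}}\mu(l)\Big(\frac wl\Big)^{j+1}\tanh^{(j)}\Big(\frac wl(t-p)\Big).
$$
All the parameters $(w/l,0,\dots,0,-wp/l)$ lie in $\Theta$. For $j\ge\max(1,\deg P)$, (3.1) thus gives
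$$
\|P(x)\operatorname{Re}\,(x_1-\zeta)^{-j-1}\|_{(j)}\le Cy^{-j-1}.
$$

The ray $\zeta+iu$, $u\ge0$, stays outside $D$, and
$$
\frac{i^j}{t-\zeta}=j\int_0^\infty\frac{u^{j-1}\,du}{(t-\zeta-iu)^{j+1}} .
$$
Taking real parts for two consecutive values of $j$ recovers both the real and the imaginary part of $1/(t-\zeta)$. Since $y\ge c|\zeta|$, we obtain, for a suitable $r$,
$$
\|P(x)/(x_1-\zeta)\|_{(r)}\le C/|\zeta|.
$$
By conjugation this holds for every $\zeta\notin D$. Apply it to the polynomial $x_1P$ and use (3.3). ∎

**Lemma 3.4.** *Given $r$ and $M>0$, there is $C$ with the following properties.*

1. *If $\|f\|_{(r)}\le1$, then for each $m\ge2$ some $\tilde f\in\mathcal H$ satisfies $\|\tilde f\|\le Cm^C$ and $\sup_\Omega|\tilde f-\operatorname{Re}f|\le Ce^{-Mm}$.*
2. *If $p$ is a real polynomial of degree at most $q$, where $q\ge1$, and $\sup_\Omega|p|\le1$, then some $\tilde f\in\mathcal H$ satisfies $\|\tilde f\|\le e^{Cq}$ and $\sup_\Omega|\tilde f-p|\le e^{-Mq}$.*
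3. *Any real data $y$ on $X$ are interpolated by some $f\in\mathcal H$ with $\|f\|\le e^{C_0m}\|y\|_X$. Here $C_0$ is independent of $r$ and $M$.*

**Proof.** Let $\mathcal P_\ell$ be the orthogonal projection in $L^2(\rho)$ onto polynomials of degree at most $\ell$ in each variable. The functions $\phi_x$, $x\in\Omega$, are holomorphic and uniformly bounded on a fixed complex neighborhood of $\Theta$. Their Legendre expansions therefore satisfy $|\phi_x-\mathcal P_\ell\phi_x|\le Ce^{-c\ell}$ on a smaller complex neighborhood $\Theta'$.

Given a functional $\Lambda$, put $\tilde f(x)=\operatorname{Re}\Lambda(\mathcal P_\ell\phi_x)$. By the Riesz theorem, $\tilde f\in\mathcal H$, and $\|\tilde f\|$ is at most the norm of $\Lambda\mathcal P_\ell$ on $L^2(\rho)$.

For (1), this norm is at most $C\ell^C$ by Markov's inequality and the bounds for Legendre polynomials. Take $\ell=\lceil Mm/c\rceil$.

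For (2), the absolute values of the monomial coefficients of $p$ sum to at most $e^{Cq}$. Use (3.1) at $\theta=0$ with the odd $j\in\{|\alpha|,|\alpha|+1\}$. Cauchy's estimates then give $p(x)=\Lambda(\phi_x)$, where $|\Lambda(\phi)|\le e^{Cq}\sup_{\Theta'}|\phi|$ for holomorphic $\phi$. Also $\sup_{\Theta'}|\mathcal P_\ell\phi|\le e^{C\ell}\|\phi\|_{L^2(\rho)}$. Take $\ell$ to be a large multiple of $q$.

For (3), the tensor Lagrange interpolant of $y$ has degree at most $d\kappa m$ and is bounded on $\Omega$ by $e^{Cm}\|y\|_X$. By (2), the data are matched to within $\frac12\|y\|_X$ at cost $e^{Cm}\|y\|_X$. Repeat on the residual and sum the geometric series. ∎

**Lemma 3.5.** *Let $u$ be holomorphic, with $|u|\le A$, on a fixed complex neighborhood of a box. Suppose $|u|\le a$ on an equispaced tensor grid of the box with between $q$ and $\kappa q$ nodes per side. For every compact subset $S$ of the interior, every $r$ and all large $q$,*
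$$
\|u\|_{C^r(S)}\le Cq^C(a+e^{-cq}A).
$$
*The constant $c$ depends only on the box, the neighborhood and $S$.*

**Proof.** Fix $x\in S$. Take the block of $2\ell+1$ nodes per side centered at the grid point nearest to $x$, with $\ell=\lfloor c'q\rfloor$. For small $c'$, this block lies in the grid. Moreover, the Taylor polynomial of $u$ of degree $2\ell$ at its center has error at most $4^{-\ell}A$ on a polydisc containing the block.

In mesh units, the univariate Lagrange basis satisfies, for complex $|z|\le1$,
$$
\prod_{|i|\le\ell,\ i\ne j}\Big|\frac{z-i}{j-i}\Big|\le\frac{((\ell+1)!)^2}{(\ell+j)!(\ell-j)!}\le(\ell+1)^2 .
$$
Interpolation on the block reproduces the Taylor polynomial. Hence $|u|\le Cq^C(a+4^{-\ell}A)$ on the polydisc about the center whose radii are one mesh width. Cauchy's estimates finish the proof. ∎

These lemmas already justify the assumption of [7] when training is stopped in time.

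**Theorem 3.6.** *Let $E$ be real analytic near $\Omega$, and let $S$ be a compact subset of the interior of $\Omega$. There are $c,C>0$ such that*
$$
\|s_{m,T}-E\|_{C^3(S)}\le T^{-c}\qquad\text{whenever } m\ge C\ \text{ and }\ m^C\le T\le e^{cm}.
$$

**Proof.** Polynomials of degree $q$ approximate $E$ on $\Omega$ with error $Ce^{-c_1q}$. By Lemma 3.4(2), some $f\in\mathcal H$ with $\|f\|\le Ce^{C_1q}$ does so as well. Take
$$
q=\Big\lfloor\frac{\log T}{2(C_1+c_1)}\Big\rfloor,\qquad a=\frac{c_1}{2(C_1+c_1)}.
$$
Then (2.4) gives $\|s_{m,T}\|\le C\sqrt T$ and $\|s_{m,T}-E\|_X\le C\sqrt n\,T^{-a}$. By (2.5) and Lemma 3.5, the error in $C^3(S)$ is at most $Cm^C(T^{-a}+e^{-c_2m}\sqrt T)$. The claim follows. ∎

To follow longer training, we select a subset $Y_m$ of the nodes with limiting distribution $\sigma_\tau$. Omit $t_j$, $j\ge2$, exactly when the integer part of $(m-1)(\nu-\sigma_\tau)([t_1,t_j])$ exceeds its value at $j-1$. Then $m^{-1}\sum_{t\in Y_m}\delta_t\to\sigma_\tau$ weakly. Every omitted node is within one mesh width of $\operatorname{supp}(\nu-\sigma_\tau)$, so $U=\tau+o(1)$ there.

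The Blaschke product $\Pi_m=\prod_{t\in Y_m}\beta_t$ satisfies, uniformly in $z\in D$,
$$
|\Pi_m(z)|=\min\{1,\operatorname{dist}(z,Y_m)\}\;e^{-mU(z)+o(m)}.\tag{3.4}
$$
To see this, truncate the logarithmic singularity of $G(z,t)$ at $|z-t|=r$. The truncated kernels are bounded and equicontinuous in $t$, uniformly in $z$, so weak convergence applies uniformly. The nodes are at least $c/m$ apart. Truncation therefore changes the sum over all nodes except the nearest by $O(rm)$, and changes $U$ by $O(r)$. Let $m\to\infty$ and then $r\to0$.

In particular, $|\Pi_m'(t)|=e^{-mU(t)+o(m)}$ uniformly for $t\in Y_m$.

**Lemma 3.7.** *Let $\eta>0$ and $z_0\in D\setminus Z$. There are a polynomial $p$ and functions $F_m\in\mathcal A$ with $\|F_m\|_*\preceq e^{m(\gamma+\eta)}$ such that*
$$
V=p+F_m+\Pi_m\Phi_m
$$
*on a fixed complex neighborhood of $I\cup\{z_0\}$. On this neighborhood $\Phi_m$ is holomorphic and $\sup|\Phi_m|\preceq e^{m(\gamma+\eta)}$. Near real points, $V$ denotes its analytic continuation. Near a nonreal $z_0$, it denotes a primitive of $V'$ independent of $m$.*

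**Proof.** By partial fractions, $V$ is a polynomial plus a linear combination of terms $(z-\zeta)^{-j}$ and $\log(z-\zeta)$. The terms with $\zeta\notin\overline D$ belong to $\mathcal A$. A pole term with $\zeta\in Z$ equals, outside a small circle about $\zeta$, a Cauchy integral over that circle.

Consider a logarithmic term with $\zeta\in Z$. The component of $\{U<\gamma+\eta\}$ containing $\zeta$ is not relatively compact in $D$, by the minimum principle for the superharmonic function $U$. Since $U$ is small where $|\psi|$ is close to $1$, this component contains a path from $\zeta$ to the exterior of $D$.

The potential is symmetric under conjugation, so we can fold the path into the closed half-plane containing $\zeta$. After a small perturbation, it is polygonal, avoids $\mathbb R\cup\{z_0\}$, and first meets $\partial D$ transversally at a point $\zeta'$ that is not a vertex. Up to a constant,
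$$
\log(z-\zeta)=\log(z-\zeta')+\int_\zeta^{\zeta'}\frac{d\xi}{z-\xi},
$$
and the first term on the right belongs to $\mathcal A$.

Collecting terms, we have near $I\cup\{z_0\}$
$$
V(z)=p(z)+F_0(z)+\int_\Gamma\frac{\chi(\xi)\,d\xi}{z-\xi}.
$$
Here $F_0\in\mathcal A$, $\chi$ is bounded, and $U<\gamma+\eta$ on the union $\Gamma$ of the circles and paths. Define
$$
F_m(z)=F_0(z)+\int_\Gamma\frac{1-\Pi_m(z)/\Pi_m(\xi)}{z-\xi}\,\chi(\xi)\,d\xi,\qquad
\Phi_m(z)=\int_\Gamma\frac{\chi(\xi)\,d\xi}{\Pi_m(\xi)(z-\xi)} .
$$
The singularity at $z=\xi$ in the first integrand is removable. Since $\psi$ continues analytically across the sides of $D$, we have $F_m\in\mathcal A$.

By (3.4), $\sup_\Gamma|1/\Pi_m|\preceq e^{m(\gamma+\eta)}$. Also $|\Pi_m|\le1$, and $|z-\xi|^{-1}|z|^{-2}$ is integrable on $\partial D\times\Gamma$ by transversality. Both bounds follow. ∎

**Lemma 3.8.** *Let $E=P_0(x)+P_1(x')V(x_1)$ with real polynomials $P_0,P_1$. Alternatively, let $\kappa=1$, $I'=I$ and $E=P_0(x)+\sum_iV(x_i)$. Then*
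$$
\|s_m\|\preceq e^{m\gamma},\qquad\|s_m-E\|_X\preceq e^{m(\gamma-\hat\tau)} .
$$
*If $E$ is a polynomial, the same bounds hold with $\gamma$ replaced by $0$.*

**Proof.** Replace $V$ in $E$ by $p+F_m$ from Lemma 3.7. This causes no error at the nodes in $Y_m$, and an error $\preceq e^{m(\gamma+\eta-\tau)}$ at the omitted nodes, by (3.4). For finite $\tau$, Lemmas 3.3 and 3.4(1) therefore provide $f_m\in\mathcal H$ with
$$
\|f_m\|\preceq e^{m(\gamma+\eta)},\qquad\|f_m-E\|_X\preceq e^{m(\gamma+\eta-\tau)} .
$$
For $\tau=\infty$ no node is omitted. We then take $M\ge C_0$ in Lemma 3.4(1) and remove the remaining residual by Lemma 3.4(3). This gives $f_m=E$ on $X$ with the same norm bound.

Now apply (2.4), passing to the limit if $T_m=\infty$, and let $\eta\to0$. The polynomial case is identical, without the replacement of $V$. ∎

The next lemma shows that these two upper bounds force a matching lower bound on the error.

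**Lemma 3.9.** *Suppose that, for every compact $S\subset D$, the functions $u_m$ are holomorphic near $S$ for large $m$ and $\sup_S|u_m|\preceq e^{m\gamma}$. Let $c_m$ be bounded, put $v_m=u_m-c_mV$, and suppose that $\max_j|v_m(t_j)|\preceq e^{m(\gamma-\hat\tau)}$.*

1. *If $z_m\to z_0\in D\setminus Z$, then $v_m'(z_m)\preceq e^{m(\gamma-U(z_0))}$. The same bound holds for $v_m(z_m)$ if $z_0$ is real, and for any fixed branch of $V$ if $U(z_0)\le\gamma$.*
2. *If $\log|c_m|=o(m)$ and $J\subset I$ is a compact interval of positive length, then*
$$\max_J|v_m'|\ge \exp\big(m(\gamma-\max_JU-o(1))\big).$$
3. *If in addition $U<\gamma$ on $J$, then for each $\eta>0$ all but $o(m)$ nodes $t_j\in J$ satisfy $|v_m'(t_j)|\ge e^{m(\gamma-U(t_j)-\eta)}$.*

**Proof.** (1) Take $p,F_m,\Phi_m$ from Lemma 3.7, and define
$$
q_m=u_m-c_m(p+F_m),\qquad R_m(z)=\sum_{t\in Y_m}\frac{v_m(t)}{\Pi_m'(t)}\,\frac{\Pi_m(z)}{z-t}.
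$$
Since $U\le\hat\tau$, the coefficients $v_m(t)/\Pi_m'(t)$ are uniformly $\preceq e^{m\gamma}$. Thus (3.4) gives $|R_m|\le e^{m(\gamma-U+o(1))}$.

The functions $q_m$ and $R_m$ agree on $Y_m$, so $(q_m-R_m)/\Pi_m$ is holomorphic. Choose a curve $|\psi|=r$ that encloses $I\cup\{z_0\}$ and on which $U<\eta$. The quotient is $\preceq e^{m(\gamma+2\eta)}$ on this curve, and hence inside it. Near $z_0$ we have $v_m=q_m-c_m\Pi_m\Phi_m$, so
$$
|v_m|\le e^{m(\gamma-U+2\eta+o(1))}.
$$
Cauchy's estimate on discs of radius $1/m$ gives the same bound for $v_m'$. Changing the branch adds a bounded constant to $v_m$, which is harmless when $U(z_0)\le\gamma$. Let $\eta\to0$.

(2) Let $Q$ be the reduced denominator of $V'$, and put $h_m=Qv_m'/\Pi_m$. For large $m$, this is single-valued and holomorphic near any given compact subset of the connected set $D\setminus I$. By (1) and (3.4), $h_m\preceq e^{m\gamma}$ uniformly on such subsets. Near $Z$ this follows from the maximum principle.

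At a pole $\zeta\in Z$ with $U(\zeta)=\gamma$, we have
$$
|h_m(\zeta)|=\frac{|c_m|\,|(QV')(\zeta)|}{|\Pi_m(\zeta)|}=e^{m\gamma+o(m)} .
$$
The upper bound is thus attained at an interior point. The two-constants theorem now gives
$$
\max_\Delta|h_m|=e^{m\gamma+o(m)}\qquad\text{for every closed disc }\Delta\subset D\setminus I.\tag{3.5}
$$

Take a closed half-disc in $D\setminus Z$ whose diameter lies in $J$. The function $m^{-1}\log|v_m'|+U-\gamma$ is subharmonic inside it and at most $o(1)$ on its boundary. If (2) failed, this function would be below a fixed negative constant on the diameter along a subsequence. It would then be below a fixed negative constant on an interior disc, contradicting (3.4) and (3.5).

(3) By compactness it suffices to work near one point $t\in J$. Choose $r,\eta_0>0$ so that $\Delta=\{|z-t|\le8r\}\subset D\setminus Z$ and $U\le\gamma-\eta_0$ on $\Delta$. We may assume $\eta<\eta_0$. Since $\gamma\le\hat\tau$, all nodes in $\Delta$ belong to $Y_m$ for large $m$.

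Let $\tilde R_m$ be the part of $R_m$ coming from these nodes. Its coefficients are $\preceq e^{m(\gamma-\eta_0)}$, so
$$
|\tilde R_m|+|\tilde R_m'|\le e^{m(\gamma-\eta_0-U+o(1))}\quad\text{on }\Delta.\tag{3.6}
$$
The function $g_m=(v_m-\tilde R_m)/\Pi_m$ is holomorphic inside $\Delta$. Let $M_m$ be its maximum modulus on $\Delta'=\{|z-t|\le4r\}$. Then $M_m\preceq e^{m\gamma}$. Indeed, (1) and (3.4) give this bound at distance at least $m^{-2}$ from the nodes, and the maximum principle gives it near them.

We have
$$
v_m'=\Pi_m'g_m+\Pi_mg_m'+\tilde R_m',\tag{3.7}
$$
and $\Pi_m'/\Pi_m=O(m)$ on compact sets off the real axis. By (3.5), (3.6) and Cauchy's estimate, there are therefore points $z_m$ with $|z_m-t|\le r$ and $|g_m(z_m)|=e^{m\gamma+o(m)}$.

Factoring out the zeros $a$ of $g_m$ inside $\Delta'$ gives
$$
\log\frac{M_m}{|g_m(z)|}=\omega_m(z)+\sum_aG_{\Delta'}(z,a),\tag{3.8}
$$
where $\omega_m\ge0$ is harmonic and $G_{\Delta'}$ is the Green function of the disc. At $z_m$ the left side is $o(m)$. Hence only $o(m)$ zeros satisfy $|a-t|\le2r$. By Harnack's inequality, $\omega_m$ and all the other zeros together contribute $o(m)$ on $|z-t|\le r$.

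For each zero with $|a-t|\le2r$, discard the nearest node. For each such zero, the sum of $G_{\Delta'}(t_j,a)$ over the remaining nodes in $[t-r,t+r]$ is $O(m)$. The nonnegative quantity (3.8) thus sums to $o(m^2)$ over those nodes. It follows that $|g_m(t_j)|\ge e^{m(\gamma-\eta/2)}$ at all but $o(m)$ of them.

Finally, $v_m'(t_j)=\Pi_m'(t_j)g_m(t_j)+\tilde R_m'(t_j)$ by (3.7). The claim follows from (3.4) and (3.6). ∎

We can now determine the exponential rate of the best constant in the assumption of [7].

**Theorem 3.10.** *There is $\kappa_0$, depending only on $d,W,B$ and $\Omega$, with the following property. Suppose that $\kappa\ge\kappa_0$, that Assumptions 3.1 and 3.2 hold, and that*
$$E(x)=P_0(x)+P_1(x')V(x_1)$$
*with real polynomials $P_0$ and $P_1\not\equiv0$. Then, for every $t\in I$ and $x^*=(t,0)$,*
$$
\lim_{\delta\to0}\liminf_{m\to\infty}\frac{\log\varepsilon(s_m;x^*,\delta)}m
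=\lim_{\delta\to0}\limsup_{m\to\infty}\frac{\log\varepsilon(s_m;x^*,\delta)}m
=\gamma_\tau-U_\tau(t).
$$
*The lower bound already holds for the gradient error.*

**Proof.** Apply Lemma 3.5, with $q=\kappa m$, to the slices $(s_m-E)(t_j,\cdot)$. By (2.5) and Lemma 3.8, they are $\preceq e^{m\gamma}$ on a common complex neighborhood of $(I')^{d-1}$. Choose $\kappa_0$ with $c\kappa_0\ge\bar\tau$, where $c$ is the constant of Lemma 3.5. For each multi-index $\alpha$ we obtain
$$
\partial_{x'}^\alpha(s_m-E)(t_j,x')\preceq e^{m(\gamma-\hat\tau)},
$$
uniformly in $j$ and in $x'$ near $0$.

For any real sequence $x_m'\to0$, Lemma 3.9 therefore applies to
$$
u_m=\partial_{x'}^\alpha(s_m-P_0)(\cdot,x_m'),\qquad c_m=\partial^\alpha P_1(x_m').\tag{3.9}
$$
Its growth hypothesis follows from (2.5), because $\mathcal D$ is open and contains $D\times\{0\}$. Part (1) and Cauchy's estimates in $x_1$ give
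$$
\partial^\beta(s_m-E)(x_m)\preceq e^{m(\gamma-U(t))}\qquad\text{for every multi-index $\beta$ and every } x_m\to x^*.\tag{3.10}
$$
A diagonal argument turns (3.10) into the stated upper bound.

For the lower bound, take $\alpha=0$ and $x_m'=v/m$, where $P_1$ does not vanish identically on the line through $0$ and $v$. Then $|c_m|\ge m^{-C}$ for large $m$. Apply Lemma 3.9(2) to arbitrarily short intervals $J$ containing $t$. ∎

Suppose that $x^*$ is a nondegenerate saddle point of $E$. If $U_\tau(t)>\gamma_\tau$, the theorems of [7] apply for large $m$ and locate $x^*$ with exponentially small error. If $U_\tau(t)<\gamma_\tau$, their hypothesis fails on every ball about $x^*$. The next theorem shows that the divergence can also change the solution landscape.

**Theorem 3.11.** *Suppose that $I'=-I'$, $\kappa\ge\kappa_0$, and Assumptions 3.1 and 3.2 hold. Let*
$$
E(x)=x_2V(x_1)+\frac12\sum_{i=3}^d\lambda_ix_i^2,\qquad\lambda_i=\pm1,\qquad k=1+\#\{i:\lambda_i=-1\}.\tag{3.11}
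$$
*Let $J$ be a compact interval of positive length in the interior of $I$ on which $U_\tau<\gamma_\tau$. There is $c>0$ such that, for all but $o(m)$ nodes $t_j\in J$, the surrogate $s_m$ has a nondegenerate index-$k$ saddle point within $e^{-cm}$ of $(t_j,0)$. At each of these saddle points, $|s_m-E|\le e^{-cm}$.*

**Proof.** The flow (2.3) is linear in the data. Write $s_m=s^{o}+s^{q}$ for the surrogates of the two terms of (3.11), and let $E^q$ be the quadratic term. The reflections $x_i\mapsto-x_i$, $i\ge2$, preserve both $K$ and $X$. Hence $s^o$ is odd in $x_2$ and even in $x_3,\dots,x_d$, while $s^q$ is even in each of $x_2,\dots,x_d$.

By Lemmas 3.8 and 3.5, there is $c_1>0$ such that $\|s^q-E^q\|_{C^3}\le e^{-c_1m}$ near $J\times\{0\}$ for large $m$. Decrease $c_1$ so that also
$$A_j:=e^{m(\gamma-U(t_j))}\ge e^{c_1m}\qquad\text{for }t_j\in J,$$
and put $\eta=c_1/10$. By (3.10) and compactness of $J$, the second and third derivatives of $s^o$ and $s_m$ are at most $A_je^{\eta m}$ within distance $1/m$ of $(t_j,0)$.

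Let $H(t)=\partial_2s^o(t,0)$. This is the function (3.9) for the energy $x_2V(x_1)$, with $c_m=1$. By Lemma 3.9(3), all but $o(m)$ nodes in $J$ satisfy
$$
|H(t_j)|\le e^{\eta m},\qquad|H'(t_j)|\ge\tfrac12A_je^{-\eta m}.
$$
Fix such a node. Within distance $4e^{2\eta m}/A_j$ of $t_j$, the derivative $H'$ changes by at most $4e^{3\eta m}=o(A_je^{-\eta m})$. So $H$ has a zero $\hat t$ within that distance, and $|H'(\hat t)|\ge\frac14A_je^{-\eta m}$.

At $\hat x=(\hat t,0)$, the parities give
$$
\nabla s_m=(O(e^{-c_1m}),0,\dots,0),\qquad
\nabla^2s_m=\begin{pmatrix}o(1)&H'(\hat t)\\H'(\hat t)&o(1)\end{pmatrix}\oplus\operatorname{diag}(\lambda_i+o(1)).
$$
This Hessian has index $k$, and its inverse has norm at most $2$. The Newton step from $\hat x$ has length $h\le Ce^{(\eta-c_1)m}/A_j$. The product of $h$ and the local Lipschitz constant of the Hessian is at most $Ce^{(2\eta-c_1)m}$, which tends to zero.

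The Newton–Kantorovich theorem yields a critical point within $2h$ of $\hat x$. Its Hessian differs by $o(1)$ from the one displayed, so it is nondegenerate of index $k$.

Finally, $E(\hat x)=0$ and $s_m(\hat x)=O(e^{-c_1m})$. By Taylor's formula, moving a distance $2h$ changes both values by at most $C(h+A_je^{\eta m}h^2)$, which is exponentially small. ∎

Each of these points attracts the iteration (2.1) on the surrogate locally, for a suitable step size [8]. Comparing the surrogate's value at such a point with the true energy does not expose the error.

It remains to pass to actual networks.

**Corollary 3.12.** *Fix $m$ and $E$. Almost surely, as $N\to\infty$, the network (2.2) at time $T$ converges to $s_{m,T}$ in $C^3$ on compact sets, uniformly in $T\in[0,\infty]$. Consequently, in each instance of Theorems 3.6, 3.10 and 3.11 and of the results of Section 4, there are widths $N_m$ such that the conclusion holds almost surely for any sequence of networks with widths at least $N_m$.*

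**Proof.** The network satisfies (2.3) with $K$ replaced by
$$
K_{N,T}(y,x)=\frac1N\sum_j\big[\phi_y(\theta_j)\phi_x(\theta_j)+a_j^2\,\nabla\phi_y(\theta_j)\cdot\nabla\phi_x(\theta_j)\big].
$$
By Lemma 3.4(3), the matrix $(K(x,y)/n)_{x,y\in X}$ has a least eigenvalue $\lambda>0$. By the law of large numbers, $K_{N,0}(\cdot,x)\to K(\cdot,x)$ in $C^3$ on compact sets, for each $x\in X$.

As long as the corresponding matrix for $K_{N,T}$ has least eigenvalue at least $\lambda/2$, the residual is $O(e^{-\lambda T/2})$. Integrating the parameter equations gives $a_j=O(N^{-1/2})$ and $\theta_j(T)-\theta_j(0)=O(N^{-1})$. Thus $K_{N,T}(\cdot,x)$ stays within $O(N^{-1})$ of its initial value in $C^3$. For large $N$, the eigenvalue bound therefore persists for all $T$.

By Duhamel's formula, the residuals of the two flows differ by $o(1)e^{-\lambda T/2}$. Integrating (2.3) proves the first assertion.

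Now choose $N_m$ so that, with probability at least $1-2^{-m}$, the $C^3$ distance near $\Omega$ is below $e^{-m^2}$. Require also that it is small enough to preserve the finitely many nondegenerate saddle points in question, with their indices, and to move them by at most $e^{-m^2}$. The Borel–Cantelli lemma completes the proof. ∎

## 4. Examples

In this section $\tau\ge\bar\tau$, so $U=U_\infty$. This includes the fully trained surrogate.

### 4.1. A Nearly Quadratic Energy with One Saddle Point

On $I$, the potential $U$ equals $-\int\log|t-t'|\,d\nu(t')$ plus a smooth function. Its derivative is unbounded at the endpoints, so $U$ is not constant. We may thus choose an interior point $t^*$ and a point $p\in I$ with $U(t^*)<U(p)$. For small $y>0$ we have $p+iy\in D$ and $U(p+iy)>U(t^*)$. For any $\alpha>0$, put
$$
V(t)=t-t^*+\alpha\Big(\arctan\frac{t-p}y-\arctan\frac{t^*-p}y\Big).\tag{4.1}
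$$

**Corollary 4.1.** *Let $d\ge2$, $1\le k\le d-1$, $I'=-I'$, $\kappa\ge\kappa_0$ and $\tau\ge\bar\tau$. Let $E$ be given by (3.11) and (4.1). Then $x^*=(t^*,0)$ is the only critical point of $E$, and $\nabla^2E$ is nondegenerate of index $k$ everywhere. For every sufficiently small $\delta>0$, the surrogate $s_m$ has at least*
$$
\Big(\frac{2\delta}{|I|}-o(1)\Big)m
$$
*nondegenerate index-$k$ saddle points within distance $\delta$ of $x^*$. If $I=[-L,L]$ with $L\ge L_0(W,B)$, then $x^*$ can be taken to be the center of the box.*

**Proof.** We have $V'>1$, $V(t^*)=0$ and
$$\nabla E=(x_2V'(x_1),\,V(x_1),\,\lambda_3x_3,\dots,\lambda_dx_d).$$
The leading $2\times2$ block of the Hessian has determinant $-V'(x_1)^2<0$. This proves the statements about $E$. The poles of $V'$ are $p\pm iy$, so $\gamma>U(t^*)$. Apply Theorem 3.11 with $J=[t^*-\delta,t^*+\delta]$.

Now let $I=[-L,L]$. Since $G(0,t)\to0$ as $|t|\to\infty$, we have $U(0)\to0$ as $L\to\infty$. The domain $D$ contains the sector $\Sigma=\{z:|\operatorname{Im}z|<\frac\pi{2B}\operatorname{Re}z\}$. Monotonicity of Green functions and scale invariance of $\Sigma$ give
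$$U(L)\ge\frac12\int_0^1G_\Sigma(1,t)\,dt>0,$$
independently of $L$. For large $L$ we can therefore take $t^*=0$ and $p=L$. ∎

As $\alpha\to0$, this energy tends to a quadratic in every $C^r(\Omega)$. Nevertheless, each fixed ball about $x^*$ contains at least order $m$ fixed points of NN-HiSD. Convergence to a single point from a ball independent of $m$, as in [7, Theorem 3.8], is then impossible for any step size. Unlike Runge's classical example, the divergence can occur at the center of an equispaced grid.

### 4.2. The 2D Toy Model

The first test problem of [7] is
$$
E(x)=\frac12x^\top\begin{pmatrix}0.8&-0.2\\-0.2&0.5\end{pmatrix}x-5\sum_{i=1}^2\arctan(x_i-5),\qquad\Omega=[-1,7]^2.\tag{4.2}
$$
Here no transverse refinement of the grid is needed.

**Theorem 4.2.** *Let $E$ be given by (4.2), let $X$ be the $m\times m$ grid, and let $W=B=1/\sqrt2$. If Assumption 3.1 holds with $\tau\ge\bar\tau$, then*
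$$
\max_\Omega\|\nabla s_m-\nabla E\|_2\ge e^{m/100}\qquad\text{for all large }m.
$$

**Proof.** Put $V(t)=-5\arctan(t-5)$, so that $\gamma=U(5+i)$, and let $P_0$ be the quadratic part of $E$. Choose nodes $x_m'\to0$ in the second coordinate. By Lemma 3.8 and (2.5), Lemma 3.9 applies to
$$u_m=(s_m-P_0)(\cdot,x_m')-V(x_m'),\qquad c_m=1.$$
By part (2) of that lemma, it suffices to prove $U(5+i)-U(-1)>0.01$.

*Upper bound at $-1$.* Let $a=\pi/\sqrt2$. The domain $D$ lies in $\mathbb C\setminus\{iy:|y|\ge a\}$, which is the image of the strip $|\operatorname{Im}u|<\pi/2$ under $u\mapsto a\sinh u$. The Green function of the strip with real pole $u'$ is $-\log|\tanh\frac{u-u'}2|$. Hence
$$
G(-1,t)\le\log\frac{\sqrt{a^2+1}+\sqrt{a^2+t^2}}{t+1}.
$$
We have $a^2<5$, $\int t^2d\nu=43/3$ and $\int\log(t+1)\,d\nu=\log8-1$. Jensen's inequality gives
$$
U(-1)\le\log\big(\sqrt6+\sqrt{58/3}\big)-\log8+1<0.845 .
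$$

*Lower bound at $5+i$.* Since $a>\sqrt3$, the domain $D$ contains $\Sigma=\{|\arg z|<\pi/3\}$, whose Green function is
$$
G_\Sigma(z,t)=\log\Big|\frac{t^{3/2}+z^{3/2}}{t^{3/2}-z^{3/2}}\Big| .
$$
In the upper half of $\Sigma$, the function $\int_0^\infty G_\Sigma(z,t)\,dt$ is harmonic and homogeneous of degree one, and is therefore linear. It vanishes on the boundary ray and has normal derivative $-\pi$ on the real axis. So it equals $\pi(\sqrt3\operatorname{Re}z-\operatorname{Im}z)$, which exceeds $24.06$ at $z=5+i$.

Let $\omega=((5+i)/7)^{3/2}$. Then $\operatorname{Re}\omega<0.595$ and $|\omega|<0.622$. Expanding the logarithm gives
$$
\int_7^\infty G_\Sigma(5+i,t)\,dt=\sum_{l\ge1\text{ odd}}\frac{28\operatorname{Re}\omega^l}{l(3l-2)}\le28\operatorname{Re}\omega+\frac43\,\frac{|\omega|^3}{1-|\omega|^2}<17.19 .
$$
Thus $U(5+i)\ge(24.06-17.19)/8>0.858$, as required. ∎

## 5. Conclusions

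For sufficiently wide shallow tanh networks trained by gradient flow on exact grid data, more data and longer training do not by themselves secure the accuracy that NN-HiSD needs. For analytic energies, that accuracy holds in the interior throughout a window $m^C\le T\le e^{cm}$. The exponential form of the upper limit cannot be improved. For the family and grids of Theorem 3.10, the error near the axis has the exact exponent $\gamma_\tau-U_\tau(t)$. When this exponent is positive, an energy with one critical point can acquire an unbounded number of surrogate saddle points, each of the requested index and with an almost exact energy value.

The divergence proved here requires exponentially long training, and we have not bounded the necessary width. Deeper networks, unbounded initial weights, scattered data and the exact exponent away from the axis remain open.
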